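# Exact integrality gaps for the generalized assignment problem with flexible, optional jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized assignment problem with flexible jobs, each job is given to one capacitated agent and executed at a size chosen from an interval. We ask how much this freedom strengthens the linear programming relaxation in the worst case. We assume that the data are nonnegative, that each job fits on its own at its largest size, and that jobs may be declined. Suppose every job can be executed within a fraction τ of an agent's capacity. We determine the integrality gap for every τ. It falls continuously from 3/4 at τ = 0 to 1/2 at τ = 1/2. Under quantity discounts it takes only the values 3/4, 2/3 and 1/2, with jumps at τ = 1/3 and τ = 1/2. If profit is proportional to resource consumption and each job's largest consumption is at least 1 + φ times its smallest, the gap is 1/max{4/3, 2 − φ}. One deterministic polynomial-time heuristic attains all of these ratios.

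*Keywords:* Generalized assignment problem; Flexible jobs; Integrality gap; Iterative rounding

## 1. Introduction

Some customers accept deliveries in a range of sizes, as in the steel application of Balakrishnan and Geunes [1]. A supplier can then trim one order to make room for another. Rainwater, Geunes and Romeijn [10] modeled this situation by the *Generalized Assignment Problem with Flexible Jobs* (GAPFJ). They derived a heuristic from its linear programming (LP) relaxation and proved it asymptotically optimal on random instances with a fixed number of agents. In that regime, however, the relaxation of the ordinary Generalized Assignment Problem (GAP) is also asymptotically exact (Dyer and Frieze [4]), so the result does not isolate the benefit of flexibility. We ask: *how much flexibility makes the relaxation better on every instance, and by how much?*

The question is meaningful when jobs may be declined, since otherwise even feasibility is NP-complete. Two extreme cases are understood. For rigid jobs, the worst ratio between the integer and LP optima is 1/2 (Shmoys and Tardos [12], Chekuri and Khanna [3]). At the other extreme is *budgeted allocation*, in which jobs can shrink to zero, there are no fixed terms, and all unit revenues are equal. There the ratio is 3/4 (Chakrabarty and Goel [2], Srinivasan [13]), and a stronger relaxation gives slightly more (Kalaitzis [7]). Kell and Sun [8] found the corresponding gap when an agent's profit is a concave function of its total load. These last two models do not allow an agent to earn different unit revenues from different jobs, and they have no lower bounds or setups. Shmoys and Tardos [12] allow a range of sizes, but their solutions may exceed the capacities.

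For the GAPFJ with optional jobs, the best general guarantee that we know to follow from earlier work is $1-1/\mathrm e-\varepsilon\approx0.632$, from the separable assignment framework of Fleischer et al. [6]. The constant $1-1/\mathrm e$ has been exceeded for rigid jobs and for submodular valuations with demand queries (Feige and Vondrák [5]; see also [14]). The valuations of the GAPFJ are in general not submodular.

We determine the exact gap for three classes of instances. Below, τ bounds the *smallest* consumption of a job as a fraction of capacity. The largest consumption may be the whole capacity.

| Class | Integrality gap |
|---|---|
| General, $\tau\le(3-\sqrt5)/2$ | $1-\left(1+\sqrt{(1-2\tau)/(1-\tau)}\right)^{-2}$ |
| General, $\tau\ge(3-\sqrt5)/2$ | $\max\{1-\tau,\,1/2\}$ |
| Quantity discounts | $3/4$ for $\tau\le\frac13$; $2/3$ for $\frac13<\tau\le\frac12$; $1/2$ for $\tau>\frac12$ |
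| Proportional profit, flexibility $\varphi$ | $1/\max\{4/3,\,2-\varphi\}$ |

Thus, when payment is by weight, a size range of 3 to 5 already gives the same guarantee as unlimited flexibility. Each entry is attained in polynomial time. The resulting approximation ratios exceed $1-1/\mathrm e$ for $\tau\le0.36$ in general, for $\tau\le1/2$ under discounts, and for $\varphi\ge0.42$ under proportional profit. In particular, the ratio 3/4 extends from budgeted allocation to arbitrary unit revenues, quantity discounts, and minimum consumptions of up to a third of the capacity.

Our rounding combines known ideas: the counting argument behind the rounding of Lenstra, Shmoys and Tardos [15], the removal of nearly integral capacity constraints as in Saha and Srinivasan [11], and the repricing of an agent's last fractional job as in [2]. It reduces the analysis to one agent overloaded by one job. The main contribution is the exact solution of that problem for each class, together with matching instances.

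Section 2 states the model and studies a single overloaded agent. Section 3 develops the heuristic, proves the results above, and extends them to small jobs and concave revenues. Section 4 concludes.

## 2. Generalized assignment problem with flexible, optional jobs

### 2.1. Model formulation

There are $m$ agents with capacities $b_i>0$, and $n$ jobs. If agent $i$ executes job $j$ at level $v\in[\ell_{ij},u_{ij}]$, it consumes $a_{ij}+v$ units of capacity and earns $p_{ij}+r_{ij}v$. The problem is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,j}(p_{ij}x_{ij}+r_{ij}v_{ij})\\
\text{subject to}\quad&\sum_j(a_{ij}x_{ij}+v_{ij})\le b_i&&\text{for all }i,\\
&\sum_i x_{ij}\le1&&\text{for all }j,\\
&\ell_{ij}x_{ij}\le v_{ij}\le u_{ij}x_{ij},\quad x_{ij}\in\{0,1\}&&\text{for all }i,j.
\end{aligned}\tag{P}
$$

This is the model of [10] with an additional agent 0, which has unit capacity and zero job data and receives the declined jobs. If all $a_{ij}=\ell_{ij}=0$, no job need be declined, and our guarantees hold with equality in the assignment constraints as well.

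**Assumption 2.1.** All data are nonnegative, and $a_{ij}+u_{ij}\le b_i$ for all $i,j$.

We impose this throughout. The second condition can be enforced by lowering $u_{ij}$ and by giving zero data to pairs with $a_{ij}+\ell_{ij}>b_i$. The relaxation and all parameters refer to the data after this step. Statements about running time presuppose rational data and parameters.

We say that an instance

- has *minimum sizes at most τ* if $a_{ij}+\ell_{ij}\le\tau b_i$ for all $i,j$;
- has *maximum sizes at most σ* if $a_{ij}+u_{ij}\le\sigma b_i$ for all $i,j$;
- has *quantity discounts* if $p_{ij}\ge r_{ij}a_{ij}$ for all $i,j$, so that profit per unit of consumption does not increase with the level;
- is *proportional with flexibility φ* if $p_{ij}=r_{ij}a_{ij}$ and $a_{ij}+u_{ij}\ge(1+\varphi)(a_{ij}+\ell_{ij})$ for all $i,j$.

Every instance without setups, that is, with all $a_{ij}=0$, has quantity discounts.

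Each pair $(i,j)$, including those with $i=0$, has a lower *mode* $v=\ell_{ij}$ and an upper mode $v=u_{ij}$. A mode $e$ has size $w_e=(a_{ij}+v)/b_i\le1$ and profit $\pi_e=p_{ij}+r_{ij}v$. Let $E_i$ be the set of modes of agent $i$, and $E^j$ that of job $j$. By [10, Theorem 2.1], the LP relaxation of (P) is equivalent to

$$
\max\Big\{\sum_e\pi_ez_e:\ \sum_{e\in E_i}w_ez_e\le1\ \ \forall i,\quad\sum_{e\in E^j}z_e=1\ \ \forall j,\quad z\ge0\Big\}.\tag{LP}
$$

Let $Z^*$ and $Z^{\rm LP}$ be the optimal values of (P) and (LP). The *integrality gap* of a class is the infimum of $Z^*/Z^{\rm LP}$ over its instances with $Z^{\rm LP}>0$.

### 2.2. Analysis of one overloaded agent

A *bundle* $S$ is a set of modes of one agent that belong to distinct jobs. Write $w(S)$ and $\pi(S)$ for its total size and profit. A *cut* of $S$ declines some of its jobs and shrinks others within their bounds. It *frees* the size removed and *costs* the profit lost. A *repair* is a cut that leaves total size at most 1.

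We call $(B,e)$ a *critical pair* if $B\cup\{e\}$ is a bundle, $e\notin B$, and $w(B)<1<w(B)+w_e$. For such a pair we always write

$$
L=w(B),\quad P=\pi(B),\quad w=w_e,\quad q=\pi_e,
$$

$$
y=1-L,\quad x=\frac yw,\quad d=w-y,\quad T=\frac Px+q .
$$

Thus $y$ is the room left by $B$, $x\in(0,1)$ is the fraction of $e$ that fits, and $d$ is the overload. Since $w\le1$,

$$
d=w(1-x)\le1-x,\qquad d\le L,\qquad xd=y(1-x).\tag{1}
$$

In the next two lemmas, minimum sizes are at most τ.

**Lemma 2.2.** *If $0<\delta\le w_f-\tau$, then mode $f$ can be shrunk by δ at cost at most $\pi_f\delta/(w_f-\tau)$. Under quantity discounts the cost is at most $\pi_f\delta/w_f$.*

**Proof.** Since $w_f>\tau$, the mode is an upper mode, and its new size is at least τ and hence admissible. The cost is $r_{ij}b_i\delta$. In general $\pi_f\ge r_{ij}u_{ij}\ge r_{ij}b_i(w_f-\tau)$. Under discounts $\pi_f\ge r_{ij}b_iw_f$. □

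**Lemma 2.3.** *For every critical pair one can find in polynomial time a repair of $B\cup\{e\}$ whose cost $c$ satisfies*

$$
P\ge c\max\Big\{1,\frac L{d+\tau}\Big\},\qquad q\ge c\max\Big\{1,\frac{w-\tau}d\Big\}.\tag{2}
$$

**Proof.** We take the cheapest of at most four repairs. Declining $B$ costs $P$, and declining $e$ costs $q$. If $w-\tau>d$, shrinking $e$ by $d$ costs at most $qd/(w-\tau)$.

If $L>d+\tau$, order the modes of $B$ with positive size by nondecreasing $\pi_f/w_f$. Let $f$ be the first mode at which the cumulative size reaches $d$. Let $A$ be the set of its predecessors, and put $\delta=d-w(A)$. Decline $A$. If $w_f\le\delta+\tau$, decline $f$ too. Otherwise shrink $f$ by δ, at cost at most
$$\pi_f\frac{\delta}{w_f-\tau}\le\pi_f\frac{\delta+\tau}{w_f}.$$
In both cases the total cost is at most the profit of the first $d+\tau$ units of size in the ordering, with modes counted fractionally. This is at most $P(d+\tau)/L$. □

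### 2.3. A family of bad instances

The next construction adds setups to the usual example with private and shared jobs for budgeted allocation (see [2]). The proof must allow for an agent taking several shared jobs.

**Lemma 2.4.** *Let $0<w\le1$, $0<x<1$ and $0\le\tau\le wx$. Put $d=w(1-x)$ and $k=\lceil(1-wx)/(d+\tau)\rceil$. The class with minimum sizes at most τ and maximum sizes at most $w$ has integrality gap at most*
$$1-\Big(\frac kx+\frac{w-\tau}d\Big)^{-1}.$$
*The instances showing this have $p_{ij}=\ell_{ij}=0$, and also $a_{ij}=0$ if $\tau=0$.*

**Proof.** Take $N$ agents of capacity 1, and let $\lambda=(1-wx)/(k(d+\tau))\le1$. Each agent has $k$ private jobs with $a=\lambda\tau$ and $u=\lambda d$. Their unit revenue is $1/\lambda$ at that agent and 0 elsewhere. There are also $M=\lfloor xN\rfloor$ shared jobs, with $a=\tau$, $u=w-\tau$ and $r=1$ at every agent. Note that $d+\tau\le w$.

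At full size a private job earns $d$ and a shared job earns $w-\tau\ge d$. By spreading the shared jobs evenly, (LP) earns the full total $W=Nkd+M(w-\tau)$.

Now consider an integer solution. Each declined shared job loses at least $d$ relative to $W$. Suppose an agent executes $t\ge1$ shared jobs. At full size, these and its private jobs would overload it by
$$d+(t-1)w\ge td+(t-1)\tau .$$
If the agent omits at least $t$ of its private jobs, it loses at least $td$. Suppose it omits at most $t-1$. Each omission frees at most τ more than it costs, and shrinking frees no more than it costs. So it again loses at least $td$.

Hence $Z^*\le W-Md$, and the claim follows as $N\to\infty$. □

## 3. A heuristic that attains the integrality gap

### 3.1. Development of the heuristic

Fix an optimal solution $z$ of (LP), and consider only modes in its support. Suppose that $\eta\in[0,1]$ satisfies the following condition.

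> **(R)** For every critical pair, a repair of cost at most $\eta T$ can be found in polynomial time.

For a bundle with $w(S)\le1$, put $V(S)=\pi(S)$. If $S=B\cup\{e\}$ for at least one critical pair, let $V(S)$ be the profit left by the cheapest of the repairs that (R) supplies for these pairs.

**Lemma 3.1.** *Assume (R). Let $S$ be a random bundle of one agent with $\mathbb E\,w(S)\le1$. Suppose that $|S'\setminus S''|\le1$ for any two values $S',S''$ of positive probability. Then $V$ is defined on all these values, and $\mathbb E\,V(S)\ge(1-\eta)\,\mathbb E\,\pi(S)$.*

**Proof.** Call a value heavy if its size exceeds 1, and light if its size is below 1. We have $\mathbb E(w(S)-1)^+\le\mathbb E(1-w(S))^+$. We may therefore pair off the probability mass of the heavy values against mass of light values, so that excess and deficit cancel in each pair. This writes the law of $S$ as a mixture of point masses on feasible bundles and two-point laws of mean size 1. The point masses lose nothing.

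Consider a two-point law with a heavy value $S'$ of probability ξ and a light value $S''$. Put $B=S'\cap S''$. Then $S'=B\cup\{e\}$ for one mode $e$, and $(B,e)$ is critical. Since $L+\xi w\le1$, we have $\xi\le x$. The expected repair cost is at most
$$\xi\eta(P/x+q)\le\eta(P+\xi q),$$
and $P+\xi q$ is at most the expected profit under this law. □

The heuristic labels each agent *open* or *closed*. An agent $i$ is closed once it has exactly one fractional mode $e_i$. We then let $B_i$ be the set of its modes at value 1 and stop enforcing its capacity constraint. The heuristic is guided by

$$
\Phi(z)=(1-\eta)\sum_{i\text{ open}}\ \sum_{e\in E_i}\pi_ez_e+\sum_{i\text{ closed}}\Big[(1-z_{e_i})V(B_i)+z_{e_i}V(B_i\cup\{e_i\})\Big],
$$

which is affine in $z$ for fixed labels. We view the fractional modes as the edges of a bipartite multigraph between jobs and agents.

**Heuristic – Rounding phase**

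*Step 0.* Start from $z$, with all agents open.

*Step 1.* Close every open agent that has exactly one fractional mode.

*Step 2.* Look for $h\ne0$, supported on the fractional modes, with $\sum_{e\in E^j}h_e=0$ for all jobs and $\sum_{e\in E_i}w_eh_e=0$ for all open agents. If there is none, go to Step 3. Otherwise choose the sign of $h$ so that Φ does not decrease, move $z$ along $h$ until another variable reaches 0 or 1, and return to Step 1.

*Step 3.* The fractional modes now form disjoint cycles, as shown below. Orient each cycle. For a threshold $\theta\in[0,1)$, every job on the cycle selects its outgoing mode $e$ if $\theta<z_e$, and its incoming mode otherwise. On each cycle, use the threshold that maximizes the sum of $V$ over the bundles of its agents.

**Heuristic – Repair phase**

*Step 4.* Apply to each overloaded bundle the repair that defines its value $V$.

**Theorem 3.2.** *If (R) holds, the heuristic returns a feasible solution of (P) with profit at least $(1-\eta)Z^{\rm LP}$. It runs in polynomial time when η is given as a rational or quadratic irrational number.*

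**Proof.** Initially $\Phi=(1-\eta)Z^{\rm LP}$. Step 2 preserves the assignment constraints and the load of every open agent, and it does not decrease Φ. When agent $i$ is closed, apply Lemma 3.1 to the bundle that contains $B_i$ and contains $e_i$ with probability $z_{e_i}$. This shows that the new term of Φ is defined and is at least the old one.

Let $F$ be the set of fractional modes on reaching Step 3. Every job and every open agent that meets $F$ has degree at least 2. The system in Step 2 thus has $|F|$ unknowns, at most $|F|/2$ nontrivial job equations, and at most $|F|/2$ nontrivial agent equations. It has only the zero solution, so both bounds are attained. Hence all these degrees equal 2, and no closed agent meets $F$. So $F$ is a union of disjoint cycles, possibly of length two.

Let θ be uniform on $[0,1)$. An agent on a cycle receives one of its two fractional modes when $\theta<\alpha$ and the other when $\theta\ge\beta$, for some α and β. Receiving both requires $\beta<\alpha$, and receiving neither requires $\alpha<\beta$. At most one of these outcomes is possible, so Lemma 3.1 applies. The expected value of $V$ is therefore at least the agent's term in Φ, and the best threshold does at least as well in total over the cycle. Every other agent has an integral bundle whose value is at least its term in Φ. This proves the guarantee.

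There is at most one move per mode. Each $h$ can be chosen integral, with encoding length polynomial in the input. A move multiplies the common denominator of $z$ by at most the absolute value of one entry of $h$, so all encoding lengths stay polynomial. The number η enters only a sign test, which can be done exactly. A cycle with $t$ jobs has at most $t+1$ distinct outcomes to compare. □

### 3.2. Worst-case analysis of the heuristic

For each class it now suffices to find a repair whose cost $c$ satisfies $T\ge c/\eta$, and to exhibit matching instances. We say that the heuristic *attains* a ratio γ if it always earns at least $\gamma Z^{\rm LP}$.

#### 3.2.1. General profits

**Theorem 3.3.** *The class with minimum sizes at most τ has integrality gap $1-\eta(\tau)$, where*

$$
\eta(\tau)=\begin{cases}\Big(1+\sqrt{\dfrac{1-2\tau}{1-\tau}}\Big)^{-2}&0\le\tau\le\frac{3-\sqrt5}2,\\[2mm]\tau&\frac{3-\sqrt5}2\le\tau\le\frac12,\\[1mm]\frac12&\frac12\le\tau\le1.\end{cases}
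$$

*The heuristic attains this ratio.*

**Proof.** Let $\tau<1/2$, and define
$$s=\sqrt{\frac{1-2\tau}{1-\tau}},\qquad G(\xi)=\frac1\xi+\frac{s^2}{1-\xi}.$$
The function $G$ is convex on $(0,1)$, with minimum $(1+s)^2$ at $\xi=1/(1+s)$. This point is at least $1-s^2=\tau/(1-\tau)$ exactly when $s^2+s\ge1$, that is, when $\tau\le(3-\sqrt5)/2$. For $\tau>0$ we also have $G(1-s^2)=1/\tau$. Hence

$$
\frac1{\eta(\tau)}=\min\{G(\xi):\ 0<\xi<1,\ \xi\ge1-s^2\},\tag{3}
$$

and $1/\tau\ge1/\eta(\tau)$ for $\tau>0$. We verify (R) for the repair of Lemma 2.3 in three cases.

(i) *$y\le\tau$.* By (1), $x(d+\tau)=y(1-x)+\tau x\le\tau$. Also $L\ge1-\tau$. So (2) gives $T\ge c(1-\tau)/\tau+c=c/\tau$.

(ii) *$y>\tau$ and $w\le1-\tau$.* By (2),
$$T\ge c\Big[\frac{1-y}y\cdot\frac w{w-y+\tau}+\frac{w-\tau}{w-y}\Big].$$
For fixed $y>\tau$, both terms decrease in $w$. At $w=1-\tau$ their sum is $G(y/(1-\tau))$, and this argument is admissible in (3).

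(iii) *$y>\tau$ and $w>1-\tau$.* If $x<1-s^2$, then $T\ge c(1/x+1)\ge c/\tau$. Otherwise $x$ is admissible in (3), and
$$\frac{w-\tau}d=\frac{1-\tau/w}{1-x}\ge\frac{s^2}{1-x}$$
gives $T\ge cG(x)$.

Theorem 3.2 now gives the guarantee. For tightness, apply Lemma 2.4 with $w=1-\tau$ and with $x$ a minimizer in (3). Then $k=1$, and the bound is $1-1/G(x)$.

For $\tau\ge1/2$, (2) gives $T\ge2c$. Tightness follows from the instances whose parameter increases to $1/2$. □

The same repair gives an asymptotically sharp bound when all jobs are small.

**Theorem 3.4.** *Let $0\le\tau\le\sigma\le1$ with $\sigma>0$, and put $\eta=(\sigma+\tau)^2/(4\sigma)$. On instances with minimum sizes at most τ and maximum sizes at most σ, the heuristic attains the ratio $1-\eta$. The integrality gap of this class is at most $1-\eta/(1+2\eta)$.*

**Proof.** We have $\max\{1,(w-\tau)/d\}\ge w/(d+\tau)$ and $L+xw=1$. So (2) yields $P+xq\ge c/(d+\tau)$. Thus
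$$c\le x(d+\tau)T\le x\big(\sigma(1-x)+\tau\big)T\le\eta T .$$

For $\tau<\sigma$, apply Lemma 2.4 with $w=\sigma$ and $x=(\sigma+\tau)/(2\sigma)$. Then $d+\tau=\sigma x$, so $k\le1/(\sigma x)$. Also $(w-\tau)/d=2$ and $\sigma x^2=\eta$. This gives the second claim. The case $\tau=\sigma$ follows by letting τ increase to σ. □

For small jobs, full flexibility therefore reduces the worst relative error from about σ to about σ/4.

#### 3.2.2. Quantity discounts

The instances of Lemma 2.4 exploit setups that earn nothing. Discounts exclude these, and the continuous curve becomes a staircase.

**Lemma 3.5.** *Let $k\in\{2,3\}$. If an instance has quantity discounts and minimum sizes at most $1/k$, then (R) holds with $\eta=1/(k+1)$.*

**Proof.** The argument is given in the Appendix. □

**Theorem 3.6.** *The class with quantity discounts and minimum sizes at most τ has integrality gap $3/4$ for $\tau\le1/3$, $2/3$ for $1/3<\tau\le1/2$, and $1/2$ for $\tau>1/2$. The heuristic attains these ratios.*

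**Proof.** The guarantees follow from Lemma 3.5 and Theorems 3.2 and 3.3. Lemma 2.4 with $\tau=0$, $w=1$ and $x=1/2$ shows that the gap is never above $3/4$.

If $\tau>1/(k+1)$ with $k\in\{1,2\}$, take one agent and $k+1$ rigid jobs without setups, each of profit 1 and size $1/(k+1)+\varepsilon$. Then $Z^*=k$, while $Z^{\rm LP}\to k+1$ as $\varepsilon\downarrow0$. □

#### 3.2.3. Proportional profits

Here no separate bound on the minimum sizes is needed.

**Theorem 3.7.** *The class of proportional instances with flexibility $\varphi\ge0$ has integrality gap $1/\max\{4/3,\,2-\varphi\}$. The heuristic attains this ratio when started from an optimal solution of (LP) supported on upper modes, and such a solution can be found in polynomial time.*

**Proof.** Suppose a lower mode of size $w^-$ has weight $t$, and the corresponding upper mode has size $w^+$. Move weight $tw^-/w^+$ to the upper mode (none if $w^+=0$) and the rest to the upper mode of agent 0. Loads and profit are unchanged. So we may assume that only upper modes occur.

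Given a critical pair, take the cheapest of the following repairs: decline $B$, decline $e$, or, if $d\le\varphi$, divide all sizes by $1+d$. Its cost $c$ satisfies $P,q\ge c$.

If $d\le\varphi$, then $c\le(P+q)d/(1+d)$. By (1),
$$T=(P+q)+P\Big(\frac1x-1\Big)\ge c\Big(\frac1d+\frac1x\Big)\ge c\Big(\frac1{1-x}+\frac1x\Big)\ge4c .$$
If $d>\varphi$, then $0<x<1-\varphi$, and $T\ge c(1/x+1)\ge c(2-\varphi)/(1-\varphi)$. The guarantee follows from Theorem 3.2.

The instances of Lemma 2.4 with $\tau=0$ are proportional with every flexibility, so the gap is at most $3/4$. For $\varphi<2/3$, choose $0<x<1-\varphi$ and take $N$ agents of capacity 1. Give each a private job of maximum size $1-x$, which earns nothing elsewhere. Add $\lfloor xN\rfloor$ shared jobs of maximum size 1. All jobs have $a=p=0$ and $\ell=u/(1+\varphi)$, and earn 1 at full size.

Since $2-x>1+\varphi$, a shared job cannot be executed together with any other job. So $Z^*\le N$, while $Z^{\rm LP}\ge N+\lfloor xN\rfloor$. Let $N\to\infty$ and then $x\uparrow1-\varphi$. □

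### 3.3. Model extension

Theorem 3.2 does not depend on the number of modes per pair. This lets us treat nonlinear revenues. Suppose job $j$ earns $g_{ij}(v)$ from $v\in[0,b_i]$ units of the capacity of agent $i$, with no setups or lower bounds. Lai et al. [9] obtained the ratio $2(\sqrt2-1)$ for concave revenues and identical agents. We allow both capacities and revenues to depend on the agent.

**Theorem 3.8.** *Suppose all $g_{ij}$ are nonnegative, nondecreasing, concave, and computable in polynomial time at rational points. For $0<\varepsilon<1$, an assignment of all jobs that earns at least $\frac34(1-\varepsilon)$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $K=\lceil n/\varepsilon\rceil$. Give each pair the modes of size $t/K$ and profit $g_{ij}(b_it/K)$, for $t=0,\dots,K$. Multiply the sizes in an optimal solution by $1-\varepsilon$ and round them up to this grid. The result is feasible and retains a fraction $1-\varepsilon$ of the profit, so (LP) does too.

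For a critical pair, declining $B$ costs $P$. By concavity, shrinking $e$ by $d$ costs at most $(1-x)q$. The cheaper repair satisfies $T\ge c/x+c/(1-x)\ge4c$. Apply Theorem 3.2, and assign the declined jobs anywhere at size zero. □

## 4. Summary and concluding remarks

We determined the worst-case quality of the LP relaxation of the GAPFJ with optional jobs, for general, discounted and proportional profits. All the extremal instances have equal capacities and agent-independent requirements. The distinction between agent-dependent and agent-independent requirements, which shapes the analysis in [10], therefore has no effect on these gaps.

The ratios of Theorems 3.3, 3.6 and 3.7 are best possible relative to (LP), but stronger relaxations may do better. We do not improve the known approximation ratios for the rigid GAP or for budgeted allocation themselves. Two questions remain open. The first is to close the second-order difference in Theorem 3.4. The second is to find the exact gap when every job must be executed at a positive minimum size, given a deterministic version of the capacity slack assumed in [10].

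## Appendix

**Proof of Lemma 3.5.** Put $\tau=1/k$ and fix a critical pair. Below we describe $O(|B|+1)$ repairs, each computable from the pair in polynomial time. They include declining $B$ and declining $e$. Let $c$ be the least of their costs. We may assume $c>0$ and scale profits so that $c=1$. Then $P,q\ge1$, and we must show that $T\ge k+1$.

*Reductions.* The claim is immediate if $x\le1/k$. It also holds if $(1-x)q\ge1$, since then $T\ge1/x+1/(1-x)\ge4$. This covers the case $y\ge\tau$, where shrinking $e$ by $d$ is a repair of cost at most $(1-x)q$. So assume

$$
x>1/k,\qquad y<\tau,\qquad\kappa:=1-(1-x)q\in(0,x].
$$

It suffices to prove

$$
P\ge1+\kappa(k-1/x).\tag{4}
$$

Indeed, (4) gives
$$T\ge\frac{1+\kappa(k-1/x)}x+\frac{1-\kappa}{1-x}.$$
The right side is affine in κ, is at least 4 at $\kappa=0$, and equals $k+1$ at $\kappa=x$.

Put $d'=\min\{w,\tau\}-y$. Then

$$
0<d'\le d,\qquad d'\le\tau(1-x),\qquad L\ge(k-1)\tau+d'.\tag{5}
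$$

A cut of $B$ that frees $\delta\ge d'$ becomes a repair if we also shrink $e$ by $(d-\delta)^+\le(w-\tau)^+$. By Lemma 2.2, this adds at most $(1-\kappa)(1-\delta/d)^+$ to the cost. We complete every cut below in this way and include it among our repairs. Each such cut of $B$ therefore costs at least

$$
\kappa+(1-\kappa)\min\{1,\delta/d\}.\tag{6}
$$

*A very large mode.* Suppose some $g\in B$ has $w_g\ge2\tau$. Since $L<1$, this forces $k=3$. Shrink $g$ by $\delta=\min\{d,\tau\}\ge d'$. By Lemma 2.2 and (6), $\pi_g\delta/w_g\ge\delta/d$. Using (1), $y<1/3$ and $x>1/3$, we get
$$\frac Px\ge\frac{w_g}{xd}=\frac{w_g}{y(1-x)}\ge3,$$
so $T\ge4$. From now on, all modes of $B$ have size below $2\tau$.

*Blocks.* Make each mode of $B$ with size at least $d'$ a block of its own. Group the other modes greedily into blocks with sizes in $[d',2d')$, leaving a remainder $R$ with $w(R)<d'$. Let $H$ be the number of blocks. Each block has size below $2\tau$, and by (5) their total size exceeds $(k-1)\tau$. Since $k\in\{2,3\}$, it follows that $H\ge k-1$.

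Attach $R$ to one block, and decline each of the resulting $H$ sets in turn. Summing (6) and using $L\ge d$ gives
$$P\ge H\kappa+(1-\kappa)=1+(H-1)\kappa .$$
This implies (4) if $H\ge k$, and also if $x\le1/2$.

*The remaining case: $H=k-1$ and $x>1/2$.* Now $d<y<\tau$ and $2d'<\tau$, so every block larger than τ is a single mode. The $k-1$ blocks have total size at least $(k-1)\tau+d'-w(R)$. Hence the modes of $B$ larger than τ can be shrunk by a total of $d'-w(R)>0$ without any of them falling below τ. Let $g$ be the most profitable of these modes. Declining $g$ is a repair, so $\pi_g\ge1$.

Put $\rho=d'/\tau$, so that $\rho\le1-x$ and $\rho\le d'/d$. Declining $R$ and shrinking as just described frees $d'$. By Lemma 2.2, it costs at most $\pi(R)+\rho\pi_g$. Thus (6) gives $\pi(R)+\rho\pi_g\ge\kappa+(1-\kappa)\rho$. Adding $(1-\rho)\pi_g\ge1-\rho$, we obtain
$$\pi(R)+\pi_g\ge1+\kappa(1-\rho).$$
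Each of the other $k-2$ blocks has profit at least κ, by (6) applied to declining it. Therefore $P\ge1+\kappa(k-1-\rho)$. Since $\rho\le1-x\le1/x-1$, this proves (4). □
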